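# Asymptotic Normality of the Process Noise in the Best Linear Approximation: A Sharp Threshold on the Noise Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part of the residual of the best linear approximation (BLA) of a nonlinear feedback system is due to process noise. According to the existing theory, the discrete Fourier transform (DFT) of that part is asymptotically circular complex normal for any stationary Gaussian noise source, provided the measured spectra are bounded. This paper shows how far that statement holds. Suppose that the $\sqrt N$ strongest of the $N$ frequency bins carry a vanishing fraction of the noise power. Then normality holds at all but a vanishing fraction of the DFT lines, for every mean square limit of Volterra series excited by multisines with uniform random phases or by band-limited Gaussian noise. This covers all noise sources with a spectral density or with autocorrelation $o(t^{-1/4})$. Two examples with singular noise spectra show that the threshold is sharp. In the first, each bin carries a power $O(N^{-1/2})$ and the residual is exactly white, yet its DFT stays away from the normal law at every line and for every $N$. In the second, the autocorrelation is bounded by $t^{-1/4}$ times an arbitrarily slowly growing factor, and normality fails on a fixed fraction of the lines for infinitely many $N$.

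**Index Terms:** best linear approximation, process noise, feedback, central limit theorem, singular spectrum, perfect difference set.

## I. Introduction

Confidence bounds on a measured frequency response function rely on the distribution of the errors. For nonlinear systems these errors are described by the best linear approximation (BLA) [3]. The framework was extended to process noise in [2], and to continuous-time feedback systems by Pintelon, Schoukens and Lataire [1].

Theorem 1 of [1] (Properties 3c and 5) states that the process noise term $Y_{\rm P}(k)$ of the residual is asymptotically circular complex normal. The noise source $w(t)$ is only assumed to be stationary, Gaussian and independent of the reference. The proof treats $w(t)$ as a second excitation, although its spectrum, unlike that of an excitation, is not restricted. We show that a restriction is needed, and how weak it can be.

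Fourier transforms of functions of Gaussian noise were studied in [4], [5] for specific long memory models. Peligrad and Wu [6] proved normality at almost every frequency for all regular stationary ergodic sequences with finite variance (see also [7]). Their result includes functionals of Gaussian noise with a spectral density. It includes neither multisine experiments nor noise with a singular spectrum, whose samples are determined by their remote past. Recently, Björklund [8] treated random measures with completely positive entropy, and gave a zero entropy example in which a bounded continuous spectral density does not yield normality. Second order conditions are therefore known to be insufficient for general signals. The question here is what a Gaussian source guarantees.

With respect to these works, this paper adds:

- Normality at most DFT lines for the whole mean square system class, if the $\sqrt N$ strongest bins of the source carry vanishing power. Singular spectra and multisines with uniform phases are allowed.
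- A counterexample to the normality statement of [1] that lies exactly at this threshold, although all second order statements on $Y_{\rm P}(k)$ hold in it.
- The worst-case record length needed for normality in a square-law plant with band-limited noise. It grows as the square of the peak noise spectral density.
- A counterexample showing that $1/4$ is the critical decay exponent of the autocorrelation.

Several ingredients are borrowed. The positive result uses the Malliavin–Stein bound [10], an operator norm criterion familiar for quadratic forms [11], and the Fejér–Lebesgue argument of [6], [7]. Splitting a uniform variable into singular parts by its binary digits is classical [12]. Gaussian processes with a singular spectrum whose functionals have a spectral density appear in [13]. Singular measures with fast Fourier decay and a continuous convolution square were constructed in [9], following Körner.

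Sections II and III specify the signals and the systems. Section IV states the normality theorem, Sections V and VI give the examples, and Section VII concludes. The proofs are collected in the appendices.

## II. Class of Excitation Signals and Noise Sources

The sampling period is one, $N$ is even, and $\omega_k=2\pi k/N$. We write

$$X(\omega)=\frac1{\sqrt N}\sum_{t=0}^{N-1}x(t)e^{-j\omega t}$$

and abbreviate $X(\omega_k)$ as $X(k)$. For a random vector, $\|\xi\|^2=\mathbb E\{|\xi|^2\}$. The positive constants $c$ and $C$ do not depend on $N$ or on the frequency, and are not optimized.

**Definition 1 (Reference Signals).** The reference $r(t)$ is either a random phase multisine

$$r(t)=r_{\rm DC}+\frac{2}{\sqrt N}\sum_{k=1}^{N/2-1}A_k\cos(\omega_kt+\varphi_k)$$

with independent uniform phases and deterministic amplitudes $A_k^2\le M_R$, or a fixed stationary Gaussian noise whose spectral density is bounded by $M_R$ and vanishes outside $[-\pi,\pi]$. The mean $r_{\rm DC}$ and the bound $M_R$ do not depend on $N$.

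**Property 1 (Concentration of the Reference).** The reference is stationary. For every finite $p$, the $L^p$ norms of $r(t)$ and $(r(t)-r(s))/(t-s)$ are bounded uniformly in $N$, $t$ and $s$. For any delays $\tau_1,\dots,\tau_L$, a Lipschitz function $F$ of the vector $(r(t-\tau_i))_{0\le t<N,\ i\le L}$ satisfies

$$\operatorname{var}(F)\le CLM_R\operatorname{Lip}(F)^2.\tag{1}$$

*Proof:* See Appendix A.

**Assumption 1 (Process Noise).** The source $w(t)$ is a stationary, mean square continuous Gaussian process, independent of $r(t)$. It is normalized to zero mean and unit variance.

Its autocorrelation is $\rho(t)=\int e^{j\nu t}d\sigma(\nu)$, with $\sigma$ a symmetric probability measure. For a set of frequencies $I$, $w_I(t)$ denotes the part of the spectral representation of $w(t)$ that lies in $I$. Thus $\mathbb E\{w(t)\overline{w_I(0)}\}=\int_Ie^{j\nu t}d\sigma(\nu)$.

**Definition 2 (Spectral Concentration).** The $N$ bins are the sets $B_l=[\omega_l-\pi/N,\omega_l+\pi/N)+2\pi\mathbb Z$. The concentration $\eta_N$ is the sum of the $\lceil\sqrt N\rceil$ largest bin powers $\sigma(B_l)$.

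**Lemma 1 (Bin Powers and Autocorrelation).** Let $\lambda_N$ be the largest eigenvalue of the covariance matrix of $N$ consecutive noise samples. Then

$$\eta_N^2\le\frac{\pi^2}{\sqrt N}\sum_{|t|<N}\rho^2(t),\tag{2}$$

$$\frac12\sum_{|t|<N}\rho^2(t)\le\lambda_N\le14N\max_l\sigma(B_l).\tag{3}$$

The last inequality holds for any noise variance. Moreover, $\eta_N\to0$ if $w(t)$ has a spectral density, or if $\sum_{|t|<N}\rho^2(t)=o(\sqrt N)$. The latter holds when $\rho(t)=o(t^{-1/4})$.

*Proof:* See Appendix A.

## III. Class of Nonlinear Systems

As in [1], the closed loop is viewed as a map from $r(t)$ and $w(t)$ to the plant output and input $z(t)=[y(t)\ u(t)]^T$. Measurement noise is left out. A Volterra series is called stable if its kernels are finite signed measures. This includes absolutely integrable kernels and summable discrete-time kernels.

**Definition 3 (System Class $\mathbb S$).** A system belongs to $\mathbb S$ if its steady state response $z(t)$ is jointly stationary with $r(t)$ and $w(t)$, and if for every $\varepsilon>0$ there is a causal, stable, finite degree Volterra series in $r$ and $w$ whose output is within $\varepsilon$ of $z(t)$, in the norm $\|\cdot\|$, for all large $N$.

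This is the approximation property of [1, Definition 7], where we make explicit that one series serves all large $N$. That definition also requires

$$\sup_N\ \max_{0<k<N/2}\mathbb E\{|Z(k)|^2\}<\infty\tag{4}$$

and a bounded cross-spectrum with the reference, which follows from (4). Our positive results do not need (4), while both counterexamples satisfy it.

## IV. Distribution of the Process Noise

### A. Definition and Properties

Following [1], the observed process noise and the process noise of the plant are

$$\tilde z_{\rm P}(t)=z(t)-\mathbb E\{z(t)\mid r\},\qquad Y_{\rm P}(k)=[\,1\ \ {-G_{{\rm BLA},N}(j\omega_k)}\,]\,\tilde Z_{\rm P}(k),$$

with $G_{{\rm BLA},N}(j\omega_k)=\mathbb E\{Y(k)\overline{R(k)}\}/\mathbb E\{U(k)\overline{R(k)}\}$.

**Definition 4 (Distance to Normality).** Let $d_{\rm W}$ be the Wasserstein distance of order one. For a zero mean complex random vector $X$ and a zero mean stationary signal $x(t)$, put

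$$d(X)=\sup_{|b|\le1}d_{\rm W}\Bigl(\operatorname{Re}b^HX,\ \mathcal N\bigl(0,\tfrac12\|b^HX\|^2\bigr)\Bigr),\qquad D_N(x)=\frac1N\sum_{k=0}^{N-1}d(X(k)).$$

The distance $d(X)$ vanishes exactly when $X$ is circular complex normal. The obvious couplings and Parseval's identity give

$$|d(X)-d(X')|\le2\|X-X'\|,\qquad|D_N(x)-D_N(x')|\le2\|x(t)-x'(t)\|.\tag{5}$$

**Theorem 1 (Asymptotic Normality).** Consider a system in $\mathbb S$, with a reference as in Definition 1 and noise satisfying Assumption 1.

1. If $\eta_N\to0$, then $D_N(\tilde z_{\rm P})\to0$.
2. Suppose that the reference is Gaussian noise and that, for $\sigma$-almost every $\nu$,
$$\sigma([\nu-h,\nu+h]+2\pi\mathbb Z)=o(\sqrt h)\quad\text{as }h\to0.\tag{6}$$
Then, for Lebesgue-almost every $\omega$, $\tilde Z_{\rm P}(\omega)$ converges in distribution to a circular complex normal vector, possibly degenerate.

*Proof:* See Appendices B and C.

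By Markov's inequality, $d(\tilde Z_{\rm P}(k))\le\sqrt{D_N}$ except on a fraction $\sqrt{D_N}$ of the lines. Since $d(Y_{\rm P}(k))\le(1+|G_{{\rm BLA},N}|^2)^{1/2}d(\tilde Z_{\rm P}(k))$, the conclusion carries over to $Y_{\rm P}(k)$ wherever the BLA is bounded. Condition (6) holds whenever the aliased spectrum has lower local dimension above $1/2$ almost everywhere.

### B. Origin of the Threshold

If the noise occupies $m$ bins, a quadratic nonlinearity spreads about $m^2$ intermodulation products over $N$ lines. When $m$ is of order $\sqrt N$, these products can fill all lines while each line receives only a few of them. The next lemma shows that one strong product is enough to prevent normality.

**Lemma 2 (One Strong Intermodulation Product).** Let $g(t)$ and $g'(t)$ be zero mean, unit variance stationary Gaussian processes, either identical or independent, with spectral measures $\sigma$ and $\sigma'$. Put $x=gg'-\mathbb E\{gg'\}$. Suppose that $\|X(\omega)\|\le2$, and that two sets $I,I'$ satisfy

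$$I+I'\subset[\omega-1/N,\omega+1/N]+2\pi\mathbb Z,\qquad N\sigma(I)\sigma'(I')\ge1/144.\tag{7}$$

Then, with absolute constants,

$$d(X(\omega))\ge c,\qquad\mathbb P\{|X(\omega)|>s\}\ge ce^{-Cs}\quad(s\ge0).\tag{8}$$

*Proof:* See Appendix D.

For comparison, a circular normal variable of unit variance has the tail $e^{-s^2}$.

### C. Extensions

The proofs apply to discrete-time systems by taking integer delays. Theorem 1 also holds when the plant, the actuator and the feedback path have different, jointly stationary Gaussian sources, provided that each source satisfies the hypothesis. Indeed, Appendix C can treat the sources one by one, and Appendix B allows arbitrary cross-correlations.

## V. Cantor Spectrum Example

Both examples use the loop

$$y(t)=u(t)+e(t),\qquad u(t)=r(t)-\alpha y(t-1),\qquad|\alpha|<1,\tag{9}$$

where $e(t)$ is a zero mean causal functional of $w$. Since $y-u=e$ is independent of $r$, the BLA equals one, the stochastic nonlinear distortion is zero, and $Y_{\rm P}(k)=E(k)$.

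Fix $K\ge2$, and let $s_1,s_2,\dots$ be independent uniform signs. For $i=1,\dots,K$, let $\sigma_i$ be the distribution of

$$\nu_i=\pi\sum_{n\ge1,\ n\equiv i\ ({\rm mod}\ K)}s_n2^{-n}.\tag{10}$$

These measures have no atoms, and they occupy the adjacent octave bands $\frac23\pi2^{-i}\le|\nu|\le\frac43\pi2^{-i}$. Take $\sigma=K^{-1}\sum_i\sigma_i$, and let $w_i(t)$ be $\sqrt K$ times the part of $w(t)$ in band $i$. The plant multiplies the bands:

$$e(t)=w_1(t)w_2(t)\cdots w_K(t).\tag{11}$$

**Theorem 2 (White Process Noise That Is Nowhere Normal).** The loop (9)–(11) belongs to $\mathbb S$ and satisfies Assumption 1 and (4). In addition:

1. The samples of $e(t)$ are white with unit variance. Hence, for $0<k,l<N/2$, $\mathbb E\{Y_{\rm P}(k)\overline{Y_{\rm P}(l)}\}=\delta_{kl}$ and $\mathbb E\{Y_{\rm P}(k)Y_{\rm P}(l)\}=0$.
2. For $K=2$, every interval of length $h$ carries a noise power at most $C\sqrt h$, and $\sum_{|t|<N}\rho^2(t)\le C\sqrt N$. Nevertheless, $E(\omega)$ satisfies (8) for every $N$ and every $\omega$.
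3. For every $K\ge2$, every $N\ge2^K$ and every $k$,
$$\mathbb E\{|Y_{\rm P}(k)|\}\le7(\pi/4)^{K/6}.$$

*Proof:* See Appendix E.

Part 2 contradicts the normality statement of [1]. It also shows that $o$ cannot be replaced by $O$, either in (6) or in the condition $\sum\rho^2=o(\sqrt N)$. Nor can the number of bins in Definition 2 be lowered to $o(\sqrt N)$, because that many bins carry vanishing power in this example.

Part 3 shows that the deviation can be large. A circular normal variable of unit variance has mean magnitude $\sqrt\pi/2$, whereas here the mean magnitude is arbitrarily small.

At finite record lengths the effect does not need a singular spectrum.

**Corollary 1 (Required Record Length).** Let $e(t)=w^2(t)-1$ in (9). Consider the noise sources whose spectral density is supported in $[-\pi,\pi]$ and is at most $S\ge1$ times its average over that band. All of them satisfy $D_N(e)\le C(S^2/N)^{1/4}$. One of them satisfies $D_N(e)\ge c$ for all $N\le cS^2$. The constants are absolute.

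*Proof:* See Appendix F.

## VI. Difference Set Example

The autocorrelation in Section V is small on average but does not tend to zero. Pointwise decay requires frequencies without periodic structure, whose intermodulation products still fall on different lines. Perfect difference sets have both properties.

For every prime $q$, with $n=q^2+q+1$ and $\kappa=q+1$, there is a set $\mathcal D$ of $\kappa$ residues modulo $n$ such that each nonzero residue is the difference of exactly one ordered pair in $\mathcal D$ [14]. The next noise spectrum consists of the frequencies whose digits, in a rapidly growing mixed base, are taken from such sets.

**Theorem 3 (Critical Decay of the Autocorrelation).** Let $\Lambda(t)\ge1$ be any function tending to infinity. There is a source satisfying Assumption 1 and

$$|\rho(t)|\le C\Lambda(t)\,t^{-1/4}\qquad(t\ge1),\tag{12}$$

and a mean square limit $e(t)$ of causal, stable, second degree Volterra series in $w$, with the following properties.

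1. The samples of $e(t)$ are white with zero mean and unit variance. The loop (9) belongs to $\mathbb S$ and satisfies (4).
2. For infinitely many $N$, at least $cN$ lines satisfy $d(Y_{\rm P}(k))\ge c$.

Property 2 also holds for the static nonlinearity $e(t)=w^2(t)-1$.

*Proof:* See Appendix G.

## VII. Conclusion

A Gaussian source and bounded measured spectra do not make the process noise of the BLA asymptotically normal. For the systems and references considered, normality is recovered at most lines as soon as no $\sqrt N$ bins hold a fixed share of the source power. The order $\sqrt N$ is optimal, and so is the corresponding decay exponent $1/4$.

These thresholds are sharp over classes of sources; we do not claim that $\eta_N\to0$ is necessary for each individual source. The endpoint $\rho(t)=O(t^{-1/4})$ of the pointwise condition remains open.

## Appendix A: Proof of Property 1 and Lemma 1

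Uniform phases make the multisine stationary. The moment bounds follow from the band limitation, combined with Khintchine's inequality or with Gaussianity.

By Parseval's identity, the map from the phases to the vector $(r(t-\tau_i))$ has Lipschitz constant at most $\sqrt{2LM_R}$. The Poincaré inequality on the torus, whose constant is one in every dimension, gives (1). For Gaussian noise, the covariance matrix of this vector has norm at most $CLM_R$, and the Gaussian Poincaré inequality applies.

Let $M=N/2$. For $\nu,\nu'$ in the same bin, $|M^{-1}\sum_{t=0}^{M-1}e^{j(\nu-\nu')t}|\ge2/\pi$. Integrating the square against $\sigma\otimes\sigma$ gives

$$\sum_l\sigma(B_l)^2\le\frac{\pi^2}{2N}\sum_{|t|<N}\rho^2(t).$$

Together with $\eta_N^2\le2\sqrt N\sum_l\sigma(B_l)^2$, this proves (2).

For every real square integrable $\xi$, Bessel's inequality reads

$$\sum_{t=0}^{N-1}\bigl(\mathbb E\{w(t)\xi\}\bigr)^2\le\lambda_N\|\xi\|^2.\tag{13}$$

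The choice $\xi=w(0)$ gives the first half of (3). For the second half we use Gallagher's large sieve argument [15]. Let $P(\nu)=\sum_{t=0}^{N-1}b_te^{j\nu t}$. On each bin, $\sup|P|^2$ is at most the average of $|P|^2$ plus the integral of $2|PP'|$. Summing over one period gives $\sum_l\sup_{B_l}|P|^2\le(1+4\pi)N|b|^2$. Hence $\int|P|^2d\sigma\le14N|b|^2\max_l\sigma(B_l)$.

Finally, the total length of $\lceil\sqrt N\rceil$ bins in one period tends to zero. So $\eta_N\to0$ if $\sigma$ is absolutely continuous. ∎

## Appendix B: Normality of Polynomial Responses

**Lemma 3 (Polynomial Responses).** Let $g_i(t)$, $t\in\mathbb Z$, be finitely many zero mean, jointly stationary Gaussian processes with variances at most one. Suppose that the covariance matrix of $N$ consecutive samples of each $g_i$ has norm at most $\lambda$, with $\lambda\ge1$. Let

$$x(t)=\sum_{m=1}^Ma_m(t)h_m(t),\tag{14}$$

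where $h_m(t)$ is a Wick product of between $1$ and $K$ of the variables $g_i(t)$, repetitions allowed.

1. Suppose that $a_m(t)$ is a bounded, Lipschitz, time-invariant, real vector function of $r(t-\tau_1),\dots,r(t-\tau_L)$, with $r$ a reference independent of the $g_i$. Then
$$D_N(x)\le C\bigl(\lambda/\sqrt N+(\lambda/N)^{1/4}\bigr).$$
2. If the $a_m$ are constant, then for every $\omega\in(0,\pi)$,
$$d(X(\omega))\le C\bigl(\lambda/\sqrt N+(\lambda/N)^{1/4}(\sin\omega)^{-1/2}\bigr).$$

The constant depends only on $K$, $M$, $L$, $M_R$, and the dimension, bounds and Lipschitz constants of the $a_m$.

We first show normality given $r$, and then show that the conditional variance is nearly deterministic.

### A. Conditional Normality

Fix $r$, $\omega$ and $|b|\le1$. Put $F=\operatorname{Re}b^HX(\omega)$ and $v=\mathbb E\{F^2\mid r\}$. Let $\mathcal H$ be the real Hilbert space spanned by the $g_i(t)$. Then $F=\sum_{q=1}^KI_q(f_q)$, where $I_q$ is the multiple Wiener integral, $f_q\in\mathcal H^{\otimes q}$ is symmetric, and $v=\sum_qq!\|f_q\|^2$.

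For $v>0$, the Malliavin–Stein bound [10, Theorem 5.1.3] gives $d_{\rm W}(F,\mathcal N(0,v))\le v^{-1/2}\mathbb E|v-\langle DF,-DL^{-1}F\rangle|$. Expanding the inner product by the product formula for multiple integrals yields

$$d_{\rm W}(F,\mathcal N(0,v))\le\frac C{\sqrt v}\sum_{1\le q'\le q\le K}\ \sum_{p=1}^{\min(q',q-1)}\|f_q\otimes_pf_{q'}\|,\tag{15}$$

where $\otimes_p$ denotes contraction over $p$ indices.

Each $f_q$ is a sum of a bounded number of tensors

$$\frac1{\sqrt N}\sum_{t=0}^{N-1}\beta_t\,g_{i_1}(t)\otimes\dots\otimes g_{i_q}(t),\qquad|\beta_t|\le C.$$

For $1\le p<q$, view such a tensor as an operator from $\mathcal H^{\otimes p}$ to $\mathcal H^{\otimes(q-p)}$. It factors as $N^{-1/2}A\operatorname{diag}(\beta_t)B^*$, where $B^*B$ and $A^*A$ are entrywise products of $p$ and $q-p$ covariance matrices of the $g_i$.

By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase the operator norm. So $A$ and $B$ have norm at most $\sqrt\lambda$, and $f_q$ has operator norm at most $C\lambda/\sqrt N$.

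The contraction $f_q\otimes_pf_{q'}$ is the composition of this operator with one whose Hilbert–Schmidt norm is $\|f_{q'}\|\le\sqrt v$. Therefore (15) gives

$$d_{\rm W}(F,\mathcal N(0,v))\le C\lambda/\sqrt N.$$

This also holds trivially if $v=0$.

### B. Conditional Variance

Let $V(\omega)=\mathbb E\{XX^H\mid r\}$ and $Q(\omega)=\mathbb E\{XX^T\mid r\}$. Then $v=\frac12b^HVb+\frac12\operatorname{Re}(b^HQ\bar b)$. Two centered normal laws with variances $v$ and $v_0$ are at distance at most $|v-v_0|^{1/2}$. Averaging over $r$, and writing $|\cdot|$ for the Frobenius norm, we obtain

$$d(X(\omega))\le\frac{C\lambda}{\sqrt N}+\mathbb E|V-\mathbb EV|^{1/2}+\mathbb E|Q-\mathbb EQ|^{1/2}+|\mathbb EQ|^{1/2}.\tag{16}$$

Put $\gamma_{mn}(\tau)=\mathbb E\{h_m(\tau)h_n(0)\}$. This is a sum of at most $K!$ nonempty products of covariances $\mathbb E\{g_i(\tau)g_{i'}(0)\}$, each bounded by one. Applying (13) to $g_i$ gives

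$$\sum_{|\tau|<N}\gamma_{mn}^2(\tau)\le C\lambda.\tag{17}$$

With $0\le t,s<N$, we have

$$V(\omega)=\sum_{m,n}\sum_{|\tau|<N}e^{-j\omega\tau}\gamma_{mn}(\tau)\Bigl[\frac1N\sum_{t-s=\tau}a_m(t)a_n^T(s)\Bigr],$$

$$Q(\omega)=\sum_{m,n}\sum_{l=0}^{2N-2}e^{-j\omega l}\Bigl[\frac1N\sum_{t+s=l}\gamma_{mn}(t-s)a_m(t)a_n^T(s)\Bigr].$$

Consider the two brackets as functions of the reference samples. By the Cauchy–Schwarz inequality and (17), their Lipschitz constants are at most $C/\sqrt N$ and $C\sqrt\lambda/N$. By (1), their variances are at most $C/N$ and $C\lambda/N^2$. Each residue modulo $N$ occurs at most twice among the $\tau$, and at most twice among the $l$. Parseval's identity and (17) therefore give

$$\frac1N\sum_k\mathbb E\bigl\{|V(\omega_k)-\mathbb EV(\omega_k)|^2+|Q(\omega_k)-\mathbb EQ(\omega_k)|^2\bigr\}\le\frac{C\lambda}N.\tag{18}$$

By stationarity, $\mathbb E\{a_m(t)a_n^T(s)\}$ depends only on $\tau=t-s$. For fixed $\tau$, the geometric sum of $e^{-j\omega(2s+\tau)}$ over $s$ has magnitude at most $1/|\sin\omega|$. Hence

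$$|\mathbb EQ(\omega)|\le\frac C{N|\sin\omega|}\sum_{m,n}\sum_{|\tau|<N}|\gamma_{mn}(\tau)|\le\frac{C\sqrt{\lambda/N}}{|\sin\omega|}.\tag{19}$$

For constant $a_m$, the middle terms of (16) vanish, and (19) proves part 2.

For part 1, average (16) over $k\ne0,N/2$. Use (18), (19), Hölder's inequality, and the boundedness of the average of $|\sin\omega_k|^{-1/2}$. The two omitted lines contribute at most $C/\sqrt N$, because $\|X(k)\|\le C\sqrt N$. ∎

## Appendix C: Proof of Theorem 1

### A. Most DFT Lines

Fix $\varepsilon>0$. We modify $z(t)$ in four steps. Each step changes it by at most $\varepsilon$ in the norm $\|\cdot\|$, for all large $N$.

1. Replace $z(t)$ by the Volterra series of Definition 3.
2. Replace each kernel by finitely many point masses. This is possible because, by Property 1 and Assumption 1, a monomial in delayed values of $r$ and $w$ is bounded and uniformly continuous in mean square as a function of its delays, uniformly in $N$.
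3. Clip the values of $r$ at a large fixed level. The uniform moment bounds control the error. The result is a polynomial in finitely many $w(t-\tau_i)$, whose coefficients are bounded Lipschitz functions of finitely many $r(t-\tau_i)$.
4. Replace $w$ by $w_A$, where $A$ is the union of the bins with $\sigma(B_l)\le\eta_N/\sqrt N$.

To justify step 4, note that fewer than $\lceil\sqrt N\rceil$ bins are removed, since that many removed bins would carry more than $\eta_N$. Thus $\|w(t)-w_A(t)\|^2\le\eta_N$. By Hölder's inequality and Gaussianity, the polynomial changes by at most $C\sqrt{\eta_N}$. Also, $\eta_N\to0$ excludes atoms, so $A$ is symmetric up to a null set and $w_A$ is real.

Put $g_i(t)=w_A(t-\tau_i)$. By (3), we may take $\lambda=14\eta_N\sqrt N$, which exceeds one because $\eta_N\ge N^{-1/2}$. Expand the monomials in Wick products. The coefficients of this expansion are bounded uniformly in $N$.

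Subtracting the conditional mean given $r$ removes the terms of order zero and leaves a signal $x(t)$ of the form (14). Lemma 3 and $\eta_N\ge N^{-1/2}$ give

$$D_N(x)\le C\sqrt{\eta_N}.\tag{20}$$

The map $z\mapsto z-\mathbb E\{z\mid r\}$ is a contraction, so $\|\tilde z_{\rm P}(t)-x(t)\|\le4\varepsilon$. By (5), $\limsup_N D_N(\tilde z_{\rm P})\le8\varepsilon$. This proves part 1.

### B. Almost Every Frequency

By Egorov's theorem, (6) holds uniformly on a symmetric, $2\pi$-periodic set $A$ with $\sigma(A)$ arbitrarily close to one. The bin powers of $w_A$ are then uniformly $o(N^{-1/2})$.

Carry out steps 1 and 2, replace $w$ by this fixed $w_A$, and subtract the conditional mean. We obtain a zero mean polynomial $x(t)$ in delayed values of $r$ and $w_A$, with $\|\tilde z_{\rm P}(t)-x(t)\|\le3\varepsilon$. Include the centered and rescaled values of $r$ among the $g_i$. Then $x(t)$ has the form (14) with constant coefficients and $\lambda=o(\sqrt N)$. By Lemma 3, $d(X(\omega))\to0$ for every $\omega\in(0,\pi)$.

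The Fejér means of a finite measure converge almost everywhere to the density of its absolutely continuous part [16, Ch. III]. Apply this to the spectral measure of $\tilde z_{\rm P}-x$. By (5),

$$\limsup_Nd(\tilde Z_{\rm P}(\omega))\le2\sqrt{f_\varepsilon(\omega)}\quad\text{a.e.},\qquad\frac1{2\pi}\int_{-\pi}^{\pi}f_\varepsilon\le9\varepsilon^2.$$

Along $\varepsilon=2^{-n}$, the functions $f_\varepsilon$ tend to zero almost everywhere. The same theorem on Fejér means shows that the covariance matrix of $\tilde Z_{\rm P}(\omega)$ converges almost everywhere. The Cramér–Wold theorem completes the proof. ∎

## Appendix D: Proof of Lemma 2

Put $\zeta=g_I(0)/\sqrt{\sigma(I)}$ and $\zeta'=g'_{I'}(0)/\sqrt{\sigma'(I')}$. Both have unit norm. The Gaussian moment formula gives

$$\mathbb E\{X(\omega)\bar\zeta\bar\zeta'\}=\frac{m}{\sqrt{N\sigma(I)\sigma'(I')}}\int_I\int_{I'}\sum_{t=0}^{N-1}e^{j(\nu+\nu'-\omega)t}\,d\sigma'(\nu')\,d\sigma(\nu),$$

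with $m=1$ for independent processes and $m=2$ for identical ones. By (7), every exponential has real part at least $\cos1>1/2$, so the expectation has magnitude at least $1/24$. Hence the real or the imaginary part of $X(\omega)$, call it $F$, satisfies $|\mathbb E\{F\bar\zeta\bar\zeta'\}|\ge1/48$.

Diagonalize this quadratic form as $F=\sum_i\beta_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and $|\beta_1|$ maximal. By Bessel's inequality,

$$|\mathbb E\{F\bar\zeta\bar\zeta'\}|=\Bigl|2\sum_i\beta_i\,\mathbb E\{\xi_i\bar\zeta\}\,\mathbb E\{\xi_i\bar\zeta'\}\Bigr|\le2|\beta_1|.$$

Therefore $|\beta_1|\ge1/96$. Also, $\sum_i\beta_i^2=\frac12\operatorname{var}(F)\le2$.

The characteristic function of $F$ satisfies $|\phi(s)|=\prod_i(1+4\beta_i^2s^2)^{-1/4}$. Consequently $|\phi(1)|^4\ge e^{-8}$, and

$$\frac{|\phi(2)|}{|\phi(1)|^4}=\prod_i\frac{1+4\beta_i^2}{(1+16\beta_i^2)^{1/4}}\ge1+c,$$

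because each factor equals one at $\beta_i=0$ and increases strictly with $\beta_i^2$. Every centered normal law has $\phi(2)=\phi(1)^4$, and two characteristic functions differ at $s$ by at most $|s|\,d_{\rm W}$. Thus $ce^{-8}\le|\phi(2)|-|\phi(1)|^4\le6\,d(X(\omega))$.

For the tail, $F-\beta_1(\xi_1^2-1)$ is independent of $\xi_1$. By Chebyshev's inequality, it lies in $[-3,3]$ with probability at least $5/9$. Hence

$$\mathbb P\{|F|>s\}\ge\tfrac59\,\mathbb P\{\xi_1^2>1+96(s+3)\}\ge ce^{-Cs}.\qquad∎$$

## Appendix E: Proof of Theorem 2

### A. Whiteness and Membership of the Class

The $w_i$ are independent and have spectral measures $\sigma_i$. The sum $\nu_1+\dots+\nu_K=\pi\sum_ns_n2^{-n}$ is uniform on $[-\pi,\pi]$. So $e(t)$ has autocorrelation $\sin(\pi t)/(\pi t)$, which proves part 1.

The measure $\sigma$ is supported in $[-2\pi/3,2\pi/3]$. By the theorems of Runge and Weierstrass, polynomials in $e^{-j\nu}$ are dense in the continuous functions on this interval, and hence in $L^2(\sigma)$. Each $w_i(t)$ is therefore a mean square limit of finite sums $\sum_{n\ge0}b_nw(t-n)$. Taking real parts makes the $b_n$ real.

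Gaussian variables that converge in mean square converge in every finite $L^p$. So $e(t)$ is a mean square limit of causal, stable Volterra series of degree $K$. Finally,

$$y(t)=\sum_{n\ge0}(-\alpha)^n\bigl(r(t-n)+e(t-n)\bigr),\qquad u(t)=y(t)-e(t).\tag{21}$$

Hence the loop belongs to $\mathbb S$. Condition (4) holds because $e$ is white and $r$ has a bounded spectrum.

### B. The Quadratic Case

For any $K$, fix a pattern $s=(s_1,\dots,s_n)$. Let $I_{i,s}$ be the set of values of $\nu_i$ compatible with it. Then

$$I_{1,s}+\dots+I_{K,s}=J_s,\qquad\prod_i\sigma_i(I_{i,s})=2^{-n},\tag{22}$$

where the intervals $J_s$ have length $2\pi2^{-n}$ and tile $[-\pi,\pi]$. Two sign sequences in (10) that first differ at index $m$ give values at least $\frac43\pi2^{-m}$ apart. For fixed $i$, distinct sets $I_{i,s}$ are thus at least $\frac43\pi2^{-n}$ apart.

Let $K=2$. An interval of length at most $2^{-n}$ meets at most one of the sets $I_{i,s}$ for each $i$, and that set has $\sigma_i$-mass at most $2^{-\lfloor n/2\rfloor}$. This gives the bound $C\sqrt h$. The bound on $\sum\rho^2$ follows from (3).

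Given $N$ and $\omega\in[-\pi,\pi]$, choose $n$ with $2\pi N\le2^n<4\pi N$, and choose $s$ with $\omega\in J_s$. By (22), the sets $I_{1,s}$ and $I_{2,s}$ satisfy (7). Since $\|E(\omega)\|=1$, Lemma 2 proves part 2.

### C. High Degree

Choose $n$ with $N\le2^n<2N$, so that $n\ge K$. Let $e_s(t)$ be the product over $i$ of the parts of $w_i(t)$ in $I_{i,s}$. Then $e=\sum_se_s$. By (22), the $e_s$ are mutually uncorrelated, and $e_s$ has spectral measure $d\nu/2\pi$ restricted to $J_s$.

Since $n\ge K$, each $I_{i,s}$ lies on one side of the origin. The factors of $e_s(t)$ are therefore independent circular normal variables. With $\theta=\sqrt\pi/2$, it follows that $\mathbb E|e_s(t)|=\theta^K2^{-n/2}$. Hence $\mathbb E|E_s(k)|\le\theta^K$.

For $L\ge1$, at most $4L+2$ intervals $J_s$ come within $2\pi L/N$ of $\omega_k$, modulo $2\pi$. The Fejér kernel satisfies

$$F_N(\nu)=\frac{\sin^2(N\nu/2)}{N\sin^2(\nu/2)}\le\frac{\pi^2}{N\nu^2}\qquad(|\nu|\le\pi).\tag{23}$$

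So the sum of the remaining $E_s(k)$ has variance at most $1/(2L)$. We conclude that

$$\mathbb E|E(k)|\le(4L+2)\theta^K+(2L)^{-1/2}.$$

The choice $L=\theta^{-2K/3}$ proves part 3. ∎

## Appendix F: Proof of Corollary 1

The density bound gives $\eta_N\le2S/\sqrt N$. For $e=w^2-1$, only step 4 of Appendix C is needed. By (5) and (20), $D_N(e)\le C\sqrt{\eta_N}$ with an absolute constant.

For the lower bound we may assume that $S$ is large, since otherwise no $N$ satisfies $N\le cS^2$. Convolve the measure of Section V, with $K=2$, with the uniform distribution on $[-h,h]$. By Theorem 2, the resulting density is at most $C/\sqrt h$. It is therefore admissible for $h=C'/S^2$.

Let $N\le1/(4h)$. Choose $n$ with $4\pi N\le2^n<8\pi N$, and $s$ with $\omega_k\in J_s$ modulo $2\pi$. The two sets $I_{i,s}+[-h,h]$ have masses at least $\frac12\sigma_i(I_{i,s})$. Their sum lies within $1/N$ of $\omega_k$, and $N2^{-n}/4>1/(32\pi)$, so they satisfy (7).

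The average of $\|E(k)\|^2$ over the lines is $2$. At least half of the lines thus have $\|E(k)\|\le2$, and Lemma 2 applies to these. ∎

## Appendix G: Proof of Theorem 3

### A. Construction of the Spectrum

Replace $\Lambda(t)$ by the smaller function $\inf_{s\ge1}\Lambda(s)\max(1,t/s)^{1/4}$, which still tends to infinity. We may thus assume that $\Lambda$ is nondecreasing and that $\psi(t)=\Lambda(t)t^{-1/4}$ is nonincreasing.

Put $\delta_m=2^{-m}/400$ and $N_0=1$. Choose primes $q_m\ge1/\delta_m$ successively, and write

$$n_m=q_m^2+q_m+1,\qquad\kappa_m=q_m+1,\qquad N_m=n_1\cdots n_m.$$

Take $q_m$ so large that $3\delta_m^{-1}N_{m-1}^{1/4}\le\Lambda(N_m)$. Then

$$\epsilon_m:=3\delta_m^{-1}n_m^{-1/4}\le\psi(N_m).\tag{24}$$

We now define the $m$-th digit, dropping the index $m$. Let $h=\lceil\delta n\rceil$. By averaging over translates, choose a perfect difference set $\mathcal D\subset\{0,\dots,n-1\}$ with at most $\delta\kappa$ elements below $h-1$. Call its other elements *good*.

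Let $p$ be the distribution of the sum of two independent variables, uniform on $\{0,\dots,n-1\}$ and on $\{0,\dots,h-1\}$. Every residue class modulo $n$ has $p$-mass $1/n$. The digit takes the value $a$ with probability

$$\frac n\kappa\,p(a)\,1_{\mathcal D}(a\bmod n).\tag{25}$$

It lies in $[0,2n)$, and its residue is uniform on $\mathcal D$. Each good element has probability $1/\kappa$, because $p(a)=1/n$ for $h-1\le a\le n-1$.

With independent digits $a_m$, put $\nu=2\pi\sum_ma_m/N_m$. Let $\sigma$ be the average of the distributions of $\nu$ and $-\nu$.

### B. Decay of the Autocorrelation

The difference property gives $|\sum_{a\in\mathcal D}e^{j2\pi la/n}|^2=q$ for $l\not\equiv0$. Therefore

$$\frac n\kappa1_{\mathcal D}(a\bmod n)=\sum_{l=0}^{n-1}\gamma_le^{-j2\pi la/n},\qquad\gamma_0=1,\quad|\gamma_l|=\frac{\sqrt q}\kappa\le n^{-1/4}\ \ (l\ne0).$$

The function $\hat p(s)=\sum_ap(a)e^{j2\pi as/n}$ has period $n$ and is a product of two normalized Dirichlet kernels. Hence $|\hat p(s)|\le\min(1,1/(4\delta s^2))$ for $|s|\le n/2$, and $\sum_{l=0}^{n-1}|\hat p(s-l)|\le3/\delta$ for every real $s$.

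The transform of (25) is $\sum_l\gamma_l\hat p(s-l)$. Setting $s=t/N_{m-1}$, we find that $\phi_m(t)=\mathbb E\{e^{j2\pi a_mt/N_m}\}$ satisfies

$$|\phi_m(t)|\le|U_m(t)|+\epsilon_m,\qquad U_m(t)=\frac1{n_m}\sum_{a=0}^{n_m-1}e^{j2\pi at/N_m}.$$

Let $m\ge2$ and $N_{m-1}\le2t\le N_m$. The product $U_{m-1}U_m$ is the average of $e^{j2\pi at/N_m}$ over $0\le a<n_{m-1}n_m$. Summing the geometric series gives

$$|U_m(t)|\le\frac{N_{m-1}}{2t},\qquad|U_{m-1}(t)U_m(t)|\le\frac1{n_{m-1}}\cdot\frac{N_{m-1}}{2t}.$$

Using $|\phi_{m-1}|\le1$, $1/n_{m-1}\le\epsilon_{m-1}$ and (24), we obtain

$$|\rho(t)|\le|\phi_{m-1}(t)\phi_m(t)|\le2\psi(N_{m-1})\frac{N_{m-1}}{2t}+\psi(N_m)\le3\psi(2t).$$

The last step holds because $t\psi(t)$ is nondecreasing and $\psi$ is nonincreasing. This proves (12).

### C. The Square-Law Plant

Let $x=w^2-1$. For two digit strings put

$$T_m=\sum_{i\le m}(a_i-a_i')\frac{N_m}{N_i}=n_mT_{m-1}+a_m-a_m'.\tag{26}$$

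Consider the strings in which every $(a_i,a_i')$ is a pair of distinct good elements. There are at least $(n_i-1)(1-2\delta_i)$ such pairs at level $i$.

Different such strings give different residues $T_m$ modulo $N_m$. Indeed, by the difference property, $T_m\bmod n_m$ determines the last pair, and (26) then determines $T_{m-1}\bmod N_{m-1}$. Since $\sum_i(1/n_i+2\delta_i)\le1/100$, these strings reach all but at most $N_m/100$ residues. When the two strings are drawn independently, each such pair of strings has probability

$$\prod_{i\le m}\kappa_i^{-2}\ge\frac1{N_m}\prod_{i\le m}\Bigl(1-\frac1{q_i}\Bigr)\ge\frac{0.99}{N_m}.\tag{27}$$

Take $N=2\lfloor N_m/40\rfloor$, so that $N_m/21\le N\le N_m/20$. Assign to each line $k$ a residue $l$ with $|\omega_k-2\pi l/N_m|\le\pi/N_m$. Different lines receive different residues. For at least three quarters of the lines, the residue is therefore reached by strings $(a_i)$ and $(a_i')$ as above.

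Once its first $m$ digits are fixed, $\nu$ exceeds its truncation by an amount in $[0,5\pi/N_m]$. Let $I$ be the resulting interval for $(a_i)$, and let $I'$ be minus the interval for $(a_i')$. Then $I+I'$ lies within $6\pi/N_m\le1/N$ of $\omega_k$, modulo $2\pi$. By (27), $N\sigma(I)\sigma(I')\ge0.99/84$. Thus (7) holds.

At least half of the lines have $\|X(k)\|\le2$. By Lemma 2, at least a quarter of the lines satisfy $d(X(k))\ge c$. This proves the claim for $w^2-1$, and gives $D_N(x)\ge c_0>0$ along the chosen sequence of $N$.

### D. Whitening

Draw the two digit strings independently from (25). The difference $a_m-a_m'$ takes each residue modulo $n_m$ with probability at least $\kappa_m^{-2}$. By induction in (26), and by (27), $T_m$ takes each residue modulo $N_m$ with probability at least $0.99/N_m$.

Letting $m\to\infty$, the distribution of $\nu-\nu'$ modulo $2\pi$ dominates $0.99$ times the uniform distribution. The samples of $x$ have the aliased spectral measure $2\sigma*\sigma$, which dominates that distribution. The density of its absolutely continuous part is thus bounded below and has an integrable logarithm.

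The Wold–Kolmogorov theorem [17, Ch. XII] now gives

$$x(t)=\sum_{n\ge0}\beta_ne(t-n)+x_{\rm s}(t),\qquad\sum_n\beta_n^2<\infty.$$

Here $x_{\rm s}$ has a singular spectral measure $\mu$ of mass at most $2$. The sequence $e(t)$ is white with zero mean and unit variance, and is a mean square limit of finite combinations of $x(t-n)$, $n\ge0$. The same limit defines $e(t)$ for real $t$. Together with (21), this proves Property 1.

We next show that

$$\frac1N\sum_k\|X_{\rm s}(k)\|\to0.\tag{28}$$

Choose a compact Lebesgue null set that carries all but $\varepsilon$ of $\mu$. Choose $\Delta>0$ so that its $\Delta$-neighborhood, a finite union of arcs, covers at most a fraction $\varepsilon$ of the circle. By the Cauchy–Schwarz inequality, the lines inside this neighborhood contribute at most $\sqrt{2\varepsilon}+o(1)$ to (28).

For the other lines, use $\|X_{\rm s}(k)\|^2=\int F_N(\omega_k-\nu)d\mu(\nu)$, the identity $N^{-1}\sum_kF_N(\omega_k-\nu)=1$, and (23). They contribute at most $(\varepsilon+2\pi^2/(N\Delta^2))^{1/2}$. This proves (28).

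For fixed $n$, the DFT of $e(t-n)$ differs from $e^{-j\omega_kn}E(k)$ by $O(N^{-1/2})$ in norm, uniformly in $k$. By (5) and (28), for every fixed $L$,

$$D_N(x)\le\Bigl(\sum_{n\le L}|\beta_n|\Bigr)D_N(e)+2\Bigl(\sum_{n>L}\beta_n^2\Bigr)^{1/2}+o(1).$$

Choose $L$ so that the second term is below $c_0/2$. Then $D_N(e)$ stays bounded away from zero for all large $N$ in the chosen sequence. Since $d(E(k))\le2$ at every line, Property 2 follows. ∎

## References

[1] R. Pintelon, M. Schoukens, and J. Lataire, "Best linear approximation of nonlinear continuous-time systems subject to process noise and operating in feedback," arXiv:2004.02579, 2020.

[2] M. Schoukens, R. Pintelon, T. P. Dobrowiecki, and J. Schoukens, "Extending the best linear approximation framework to the process noise case," arXiv:1804.07510, 2018.

[3] R. Pintelon and J. Schoukens, *System Identification: A Frequency Domain Approach*, 2nd ed. Wiley-IEEE Press, 2012.

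[4] M. Rosenblatt, "Limit theorems for Fourier transforms of functionals of Gaussian sequences," *Z. Wahrsch. Verw. Gebiete*, vol. 55, pp. 123–132, 1981.

[5] A. V. Ivanov, N. Leonenko, M. D. Ruiz-Medina, and I. N. Savich, "Limit theorems for weighted nonlinear transformations of Gaussian stationary processes with singular spectra," *Ann. Probab.*, vol. 41, 2013.

[6] M. Peligrad and W. B. Wu, "Central limit theorem for Fourier transforms of stationary processes," *Ann. Probab.*, vol. 38, pp. 2009–2022, 2010.

[7] G. Cohen and J.-P. Conze, "The CLT for rotated ergodic sums and related processes," *Discrete Contin. Dyn. Syst.*, vol. 33, 2013.

[8] M. Björklund, "Completely positive entropy and Fourier central limit theorems for stationary random measures," arXiv:2608.22342, 2026.

[9] X. Chen and A. Seeger, "Convolution powers of Salem measures with applications," arXiv:1509.00460, 2015.

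[10] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press, 2012.

[11] R. J. Bhansali, L. Giraitis, and P. S. Kokoszka, "Convergence of quadratic forms with nonvanishing diagonal," *Statist. Probab. Lett.*, vol. 77, 2007.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] D. Newton and W. Parry, "On a factor automorphism of a normal dynamical system," *Ann. Math. Statist.*, vol. 37, 1966.

[14] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.

[15] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[16] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge Univ. Press, 2002.

[17] J. L. Doob, *Stochastic Processes*. Wiley, 1953.
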